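# THE LEADING TERM IN TAIL BOUNDS FOR QUADRATIC FORMS IN INDEPENDENT SUBGAUSSIAN RANDOM VARIABLES

Claude

*Autonomous unpublished manuscript*

Let $\{X_i\}$ be independent and centered with $E\exp(X_i^2/K^2)\le2$, and let $S$ be a centered quadratic form in these variables whose matrix has Hilbert–Schmidt norm $\Lambda$. Let $\Pi_p$ be the supremum of $E(fS)/\|f\|_{p/(p-1)}$ over product densities $f$. We show that $\Pi_p\le\|S^+\|_p\le(1+\delta)\Pi_p+CK^2\Lambda(p/\delta)^{1/2}$ for $p\ge2$ and $0<\delta\le1$. Corresponding upper and lower bounds hold for the level which $S$ exceeds with probability $e^{-u}$, when $u^{-1/4}\le\delta\le1$. In the upper bound for this level the factor $\delta^{-1/2}$ is best possible. For variables bounded by $K$ and $u\ge1$, the level is determined to within $CK^2\Lambda u^{1/2}$. The operator norm term of the Hanson–Wright inequality is thus replaced by a term which is asymptotically exact when the deviation is large compared with the Gaussian term. The bounds extend to homogeneous multilinear polynomials with coefficients in a normed space.

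*Key words and phrases.* Quadratic forms, tail probabilities, product densities, Rényi divergence.

---

Let $\{X_i\}_{i=-\infty}^{\infty}$ be independent random variables with

$$
EX_i=0,\qquad E\exp(X_i^2/K^2)\le2. \tag{1}
$$

The hypothesis of Wright [17] implies (1), with $K$ depending only on his constants $M$ and $\gamma$. Let $A=(a_{ij})$ be a real symmetric matrix with $\Lambda^2=\sum a_{ij}^2<\infty$, and let $\|A\|$ be its norm on $l_2$. Write $S=\sum_{i,j}a_{ij}(X_iX_j-E(X_iX_j))$. The square partial sums of this series converge almost surely [9, 17].

By a *product density* we mean a finite product $f=\prod_if_i(X_i)$ of nonnegative, square integrable factors of mean one. Put $m=m(f)=(E(fX_i))_i$ and

$$
v(f)=E(fS)=\sum_{i\ne j}a_{ij}m_im_j+\sum_ia_{ii}\big(E(fX_i^2)-EX_i^2\big).
$$

The divergences

$$
H_1(f)=E(f\log f),\qquad H_\alpha(f)=(\alpha-1)^{-1}\log Ef^\alpha\quad(1<\alpha\le2)
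$$

are nondecreasing in $\alpha$ and additive over the factors. Define

$$
\Phi_\alpha(u)=\sup\{v(f):H_\alpha(f)\le u\},\qquad
\Pi_p=\sup_f\frac{v(f)}{\|f\|_{p/(p-1)}},\qquad
R(u)=K^2\Lambda\sqrt u .
$$

Both suprema are over product densities, so they involve only one-dimensional integrals.

The object of this note is to show that these quantities give the leading term of the upper tail of $S$, whatever the distributions in (1) may be.

**THEOREM 1.** *There is an absolute constant $C$ such that the following hold for $u\ge1$, $p\ge2$ and $0<\delta\le1$.*

(i) $P[S>\Phi_1((1+\delta)u)+C\delta^{-1/2}R(u)]\le e^{-u}$.

(ii) *If $\delta\ge u^{-1/4}$ and $\alpha=1+u^{-2/3}$, then*

$$
P[S>\Phi_\alpha((1+\delta)u)+C\delta^{-1/2}R(u)]\le e^{-u}\le P[S\ge\Phi_\alpha((1-\delta)u)-CR(u)].
$$

(iii) $\Pi_p\le\|S^+\|_p\le(1+\delta)\Pi_p+C\delta^{-1/2}R(p)$.

(iv) *Suppose either that $|X_i|\le K$ for all $i$, or that all $a_{ii}$ vanish and*

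$$
\frac{d^2}{d\theta^2}\log Ee^{\theta X_i}\le K^2\qquad\text{for all } i \text{ and }\theta. \tag{2}
$$

*Then*

$$
P[S>\Phi_1(u)+CR(u)]\le e^{-u}\le P[S\ge\Phi_1(u)-CR(u)].
$$

*Moreover, the factor $\delta^{-1/2}$ in* (i) *and* (ii) *is of optimal order. There is a $c>0$ such that, for every sufficiently small $\delta$, the upper bounds in* (i) *and* (ii) *with $c$ in place of $C$ fail for examples with identically distributed variables and arbitrarily large $u$.*

Hanson and Wright [9] and Wright [17] bounded the tail of $S$ in terms of $\Lambda$ and the norm of $(|a_{ij}|)$. In the form proved by Rudelson and Vershynin [15], the inequality says that $S$ exceeds $CK^2(\Lambda\sqrt u+\|A\|u)$ with probability at most $e^{-u}$. Part (i) contains this, because the entropy inequality recalled below gives $\Phi_1(u)\le CK^2(\Lambda\sqrt u+\|A\|u)$. Skórski [16] recently obtained the threshold $2\Lambda\sqrt u+2\|A\|u$ when $EX_i^2=1$ and $Ee^{\theta X_i}\le e^{\theta^2/2}$. These are the constants for Gaussian variables, and the bound does not otherwise depend on the distributions. The estimates of Latała [11] and Meller [14] do depend on the distributions and are two-sided. They require symmetry and regularity of the tails, and they hold up to constant factors.

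In Theorem 1 there is no unspecified factor in the leading term. For instance, by (iii),

$$
\|S^+\|_p/\Pi_p\to1\qquad\text{as}\qquad \|S^+\|_p/(K^2\Lambda\sqrt p)\to\infty ,
$$

uniformly over all matrices and all distributions satisfying (1). Our constant $C$ is not explicit, and we claim no improvement for deviations of order $R(u)$.

Variational problems over product measures are the subject of nonlinear large deviation theory [6, 8]. The closest result is that of Augeri [3], who bounds upper tails of functions of $n$ Bernoulli variables in terms of the problem defining $\Phi_1$. For a quadratic form her error in the level is $O(\Lambda\sqrt n)$, with a further logarithmic loss in the exponent. In (iv) the error is $O(\Lambda\sqrt u)$, whatever the number of variables.

Under (1) alone, relative entropy does not give a lower bound, which is why (ii) uses $H_\alpha$. To see this, let $X_1$ be symmetric, with $X_1^2=2u$ with probability $e^{-2u}$ and $X_1=0$ otherwise. For $S=X_1^2-EX_1^2$ we have $\Phi_1(u/2)\ge u/2-1$, although $P[S>0]=e^{-2u}$.

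The argument also applies in higher degree. Let $|\cdot|$ be the Euclidean norm, and let $G,G_1,G_2,\dots$ be independent standard Gaussian vectors. For a symmetric $r$-linear map $B$ on $\mathbb R^n$ with values in a real normed space, put

$$
W_k(B)=E\sup_{|y_1|,\dots,|y_k|\le1}\|B(y_1,\dots,y_k,G_{k+1},\dots,G_r)\|,\qquad 0\le k\le r.
$$

**THEOREM 2.** *Let $X=(X_1,\dots,X_n)$ have independent coordinates satisfying* (1). *Let $A$ be a symmetric $d$-linear map on $\mathbb R^n$, $d\ge2$, with values in a real normed space, whose coefficients vanish whenever two indices coincide. Put $Q(x)=A(x,\dots,x)$, and redefine*

$$
v(f)=\|Q(m(f))\|,\qquad R(u)=K^d\sum_{k=0}^{d-1}u^{k/2}W_k(A).
$$

*Then* (i)–(iii) *hold for $\|Q(X)\|$ in place of $S$, with $C$ depending only on $d$. If* (2) *holds, so does* (iv).

For Gaussian variables the identification of the leading term goes back to Borell; see [12]. Estimates for Gaussian chaos in normed spaces, up to constant factors, are given in [2] and, in sharper form for $d=2$, in [4].

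Several ideas in the proof are borrowed. Covering an event by convex sets is the method of Cook and Dembo [7], and passing to the marginals of a conditioned measure is familiar from mean-field theory. The choice of a box in Lemma 2 is modeled on the spreadness argument of [1]. Inequality (13) was proved for random signs in [3], and our proof of it follows the covering argument of [5].

**PROOF OF THEOREMS 1 AND 2.** We may take $K=1$ and $A\ne0$. It suffices to treat a finite vector $X=(X_1,\dots,X_n)$, with law $\mu=\bigotimes\mu_i$. Indeed, the values of $\Phi_\alpha$, $\Pi_p$ and $R$ for the partial sums increase to those for $S$. The partial sums converge almost surely and, by (6) below, in every $L_p$. Hence (i)–(iv) pass to the limit.

In Theorem 1 put $d=2$ and

$$
Q(x)=\sum_{i\ne j}a_{ij}x_ix_j,\qquad D(x)=\sum_ia_{ii}(x_i^2-EX_i^2),\qquad Z=Q(X)+D(X).
$$

Let $A$ now denote the symmetric bilinear map belonging to $Q$, so that $W_0(A),W_1(A)\le\Lambda$. In Theorem 2 put $D=0$ and $Z=\|Q(X)\|$. In both cases

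$$
v(f)\le E(fZ),\qquad \sum_{k<d}u^{k/2}W_k(A)\le2R(u),\qquad R(\lambda u)\le\lambda^{(d-1)/2}R(u)\quad(\lambda\ge1).
$$

We write $R$ for $R(u)$. The letter $C$ denotes constants which depend only on $d$ and may change at each occurrence.

We first collect some standard facts; for the Gaussian ones see [13, Chapter 3]. If $Y$ has independent coordinates satisfying (1) with $K=3$, then

$$
E\varphi(Y)\le E\varphi(CG)\qquad\text{for every convex }\varphi. \tag{3}
$$

In one dimension this follows from the tail estimate $E(\pm Y-t)^+\le E(CG-t)^+$, $t\ge0$. In general one replaces the coordinates one at a time.

Let $N$ be a seminorm. Then $N(x)\le C|x|\,EN(G)$. Let $z$ be the point nearest to $Y$ in the convex set $\{N\le C\,EN(G)\}$. Applying (3) and Gaussian concentration to the distance from this set, we get

$$
Y=y+z,\qquad N(z)\le C\,EN(G),\qquad \big\||y|\big\|_p\le C\sqrt p\quad(p\ge1). \tag{4}
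$$

Sudakov's inequality states that the set $\{\theta:\langle\theta,\cdot\rangle\le N\}$ can be covered by $\exp\{C(EN(G)/r)^2\}$ Euclidean balls of radius $r$ centered in it. The dual Sudakov inequality states that the Euclidean unit ball can be covered by the same number of $N$-balls of radius $r$. Iterating Gaussian concentration gives, for symmetric $r$-linear $B$ with $r\le d$ and for $p\ge1$ (see [2]),

$$
\|B(G_1,\dots,G_r)\|_p\le C\sum_{k=0}^rp^{k/2}W_k(B). \tag{5}
$$

Assign the indices independently and uniformly to $d$ classes $T_1,\dots,T_d$. Let $x^j$ be the vector $x$ with its coordinates outside $T_j$ set to zero, and let $E_T$ denote the average over assignments. Then $Q(x)=d^dE_TA(x^1,\dots,x^d)$, and for fixed $T$ the vectors $X^1,\dots,X^d$ are independent. We also have $W_d(A)\le CW_{d-1}(A)$. In Theorem 1, Bernstein's inequality gives $E\exp(|D(X)|/C\Lambda)\le2$. Hence (3) and (5) yield

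$$
\|Z\|_u\le C\sqrt u\,R(u),\qquad u\ge1. \tag{6}
$$

Finally, relative entropy satisfies

$$
\int\varphi\,d\nu\le H(\nu|\mu)+\log\int e^\varphi d\mu,\qquad \sum_iH(\nu_i|\mu_i)\le H(\nu|\mu),
$$

where the $\nu_i$ are the marginals of $\nu$. Applying the first inequality to linear functions and to $D$, we find that $H_1(f)\le2u$ implies

$$
|m(f)|\le C_0\sqrt u,\qquad \|Q(m(f))\|+|E(fD(X))|\le C\sqrt u\,R. \tag{7}
$$

Here $C_0$ is a fixed constant.

**LEMMA 1.** *For $u\ge1$ there are a seminorm $N$ with $EN(G)\le CR$ and a Borel set $\Omega$ with $\mu(\Omega)\ge1-e^{-5u}$, having the following properties. Each $x\in\Omega$ is a sum $y+z$ with $|y|\le C\sqrt u$ and $N(z)\le CR$, and*

$$
\|Q(x)-Q(m)\|\le C\big(R+N(x-m)\big)\qquad\text{for }x\in\Omega,\ |m|\le C_0\sqrt u. \tag{8}
$$

PROOF. Put

$$
N_0(x)=\sum_{k<d}u^{k/2}W_k(A(x,\cdot)),\qquad N(x)=\big(E_TN_0(x^1)^2\big)^{1/2}.
$$

Then $EN_0(G)\le2R$. Jensen's inequality and the equivalence of Gaussian moments give $EN(G)\le\|N_0(G)\|_2\le CR$.

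Fix $T$, and decompose $X^j=y_j+z_j$ by (4) with the seminorm $N_0$. Thus $y_j$ and $z_j$ depend only on $X^j$. Set

$$
U=\|A(X^1,\dots,X^d)-A(y_1,\dots,y_d)\|,\qquad V=\prod_j(1+|y_j|/\sqrt u).
$$

By independence, $\|V\|_{2u}\le C$. The difference defining $U$ is the sum over $j$ of

$$
A(y_1,\dots,y_{j-1},z_j,X^{j+1},\dots,X^d).
$$

Condition on $X^1,\dots,X^j$. By (3) and (5), the conditional $L_{2u}$ norm of this term is at most

$$
C\prod_{i<j}|y_i|\sum_{k=0}^{d-j}u^{k/2}W_{k+j-1}(A(z_j,\cdot))\le CN_0(z_j)\prod_{i<j}\frac{|y_i|}{\sqrt u}.
$$

Therefore $\|U\|_{2u}\le CR$.

Next, telescope again and use only the last term of $N_0$. For every $|m|\le C_0\sqrt u$ this gives

$$
\|A(y_1,\dots,y_d)-A(m^1,\dots,m^d)\|\le CV\sum_jN_0(y_j-m^j)\le CV\sum_j\big(R+N_0((X-m)^j)\big).
$$

Averaging over $T$ and using the Cauchy–Schwarz inequality, we obtain

$$
\|Q(X)-Q(m)\|\le CE_TU+C(E_TV^2)^{1/2}\big(R+N(X-m)\big).
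$$

By Minkowski's inequality, $E_TU/R$ and $(E_TV^2)^{1/2}$ have $L_{2u}$ norms at most $C$. So does $|y|/\sqrt u$, where $X=y+z$ is the decomposition (4) for $N$. By Markov's inequality, all three are bounded by a constant outside a set of probability $e^{-5u}$. ∎

**LEMMA 2.** *Let $1/u\le\delta\le1/5$ and $0\le\alpha-1\le\delta^2/\log(2u)$. If $P[Z\ge t]\ge e^{-u}$, there is a product density $f$ with*

$$
H_\alpha(f)\le(1+C_1\delta)u,\qquad v(f)\ge t-C\delta^{-1/2}R,
$$

*where $C_1\ge5$ is an absolute constant.*

PROOF. By Lemma 1 and the dual Sudakov inequality, $\Omega$ is covered by at most $e^{\delta u}$ closed $N$-balls of radius $C\delta^{-1/2}R$. Since $e^{-\delta u}\le1/2$, one of these balls meets $\Omega\cap\{Z\ge t\}$ in a set $\Gamma$ with $\mu(\Gamma)\ge e^{-(1+2\delta)u}$.

Consider boxes $B=\prod B_i$ with Borel sides and positive measure. Choose one for which $\mu(\Gamma\cap B)/\mu(B)^\delta$ is at least half its supremum, which is finite. Comparison with the box $\mathbb R^n$ gives

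$$
\mu(\Gamma\cap B)\ge\tfrac12\mu(\Gamma)\,\mu(\Gamma\cap B)^\delta .
$$

Consequently

$$
s:=-\log\mu(\Gamma\cap B)\le\frac{1+3\delta}{1-\delta}\,u\le(1+5\delta)u\le2u.
$$

Let $\nu=\mu(\,\cdot\mid\Gamma\cap B)$ and $\mu_i'=\mu_i(\,\cdot\mid B_i)$. Put

$$
b_i=-\log\mu_i(B_i),\qquad g_i=d\nu_i/d\mu_i',\qquad h_i=\int g_i\log g_i\,d\mu_i'.
$$

Then $H(\nu_i|\mu_i)=b_i+h_i$, so $\sum_i(b_i+h_i)\le s$. Comparing $B$ with the box in which $B_i$ is replaced by a Borel subset $L$, we get

$$
\nu_i(L)\le2\mu_i'(L)^\delta. \tag{9}
$$

We use (9) to remove the large values of $g_i$. Let $\tau=4\delta^{-1}\log(2u)$, $L_i=\{x\in B_i:g_i(x)>e^\tau\}$ and $\eta_i=\nu_i(L_i)$. Since $\mu_i'(L_i)\le e^{-\tau}$, we have $\eta_i\le u^{-4}$. The function

$$
\tilde g_i=g_i1_{L_i^c}+\eta_i
$$

is a probability density with respect to $\mu_i'$, and it is bounded by $e^{\tau+1}$. It is a mixture of $g_i1_{L_i^c}/(1-\eta_i)$ and $1$, so convexity gives

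$$
0\le\int\tilde g_i\log\tilde g_i\,d\mu_i'\le h_i-\tau\eta_i-(1-\eta_i)\log(1-\eta_i)\le h_i-\eta_i .
$$

In particular $\sum\eta_i\le2u$, and so

$$
\sum_i\eta_i^{3/2}\le2/u. \tag{10}
$$

Let $f$ have the factors $f_i=e^{b_i}1_{B_i}\tilde g_i$. Then $H_1(f)\le s$, which is the required bound if $\alpha=1$. Suppose that $\epsilon=\alpha-1>0$. For $0\le x\le e^{\tau+1}$ we have

$$
\epsilon^{-1}\big(x^\alpha-1-\alpha(x-1)\big)\le\alpha e^{\epsilon(\tau+1)}(x\log x-x+1),
$$

because both sides vanish with their first derivatives at $1$ and the second derivatives are ordered. Our assumption on $\alpha$ gives $\alpha e^{\epsilon(\tau+1)}\le e^{6\delta}$. Using $\log y\le y-1$, we conclude that

$$
H_\alpha(f)=\sum_i\Big(b_i+\epsilon^{-1}\log\int\tilde g_i^\alpha\,d\mu_i'\Big)\le e^{6\delta}s\le(1+C_1\delta)u .
$$

It remains to estimate $v(f)$. Both $\nu_i$ and $\mu_i'$ have densities at most $e^{2u}$ with respect to $\mu_i$. Their eighth moments are therefore at most $Cu^4$. By Hölder's inequality, for $k=1,2$,

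$$
\Big|E(fX_i^k)-\int x^kd\nu_i\Big|\le\int_{L_i}|x|^kd\nu_i+\eta_i\int|x|^kd\mu_i'\le Cu^{k/2}\eta_i^{3/4}.
$$

Together with (10), this gives

$$
\Big|m(f)-\int x\,d\nu\Big|\le C,\qquad \Big|E(fD(X))-\int D\,d\nu\Big|\le CR .
$$

The mean of $\nu$ lies in the $N$-ball containing $\Gamma$, and $N\le CR\,|\cdot|$. Hence $N(x-m(f))\le C\delta^{-1/2}R$ for all $x\in\Gamma$. By (7) we may use (8) with $m=m(f)$. Integrating the inequality $Z\ge t$ with respect to $\nu$ then gives $t\le v(f)+C\delta^{-1/2}R$. ∎

*Proof of* (i) *and* (ii). If $\delta\ge C_1/u$, then (i) follows from Lemma 2 with $\alpha=1$ and $\delta/C_1$ in place of $\delta$. For smaller $\delta$ it follows from (6) and Markov's inequality, since $\Phi_1\ge v(1)=0$. The upper bound in (ii) is obtained in the same way. The condition $u^{-2/3}\log(2u)\le(\delta/C_1)^2$ holds once $u$ exceeds an absolute constant, and (6) covers the remaining $u$.

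For the lower bound, let $H_\alpha(f)\le(1-\delta)u$. Put $t=v(f)-bR$ with $b>0$, and suppose that $P[Z\ge t]<e^{-u}$. The exponent conjugate to $\alpha$ is $r=1+u^{2/3}$, and $\|f\|_\alpha=e^{H_\alpha(f)/r}$. Hölder's inequality gives

$$
E(f1_{\{Z\ge t\}})\le e^{-\delta u/r}\le\exp(-u^{1/12}/2).
$$

The exponent $\beta$ conjugate to $2u$ is at most $\alpha$, so $\|f\|_\beta\le e^{1/2}$. By (6),

$$
E(fZ^2)\le e^{1/2}\|Z\|_{4u}^2\le CuR^2 .
$$

Also $|v(f)|\le C\sqrt uR$ by (7). The Cauchy–Schwarz inequality now yields

$$
bR\le E\big(f(Z-t)^+\big)\le\exp(-u^{1/12}/4)\,(C\sqrt u+b)R .
$$

This is impossible if $b$ is a large enough constant. Taking the supremum over $f$ proves (ii).

*Proof of* (iii). The first inequality is Hölder's. By (6) we may suppose that $p$ exceeds a large constant. We may also suppose that $\delta\ge p^{-1/3}$. Indeed, for $\delta=p^{-1/3}$, (6) gives $\delta\Pi_p\le C\delta^{-1/2}R(p)$, so this case implies the result for all smaller $\delta$.

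Let $q(s)=\inf\{t:P[Z>t]\le e^{-s}\}$. Then $P[Z\ge q(s)]\ge e^{-s}$, and $Z$ has the law of $q(\xi)$, where $\xi$ is standard exponential. Put

$$
\alpha=\frac p{p-1},\qquad w=\frac{\delta p}{2(5+C_1)},\qquad s_0=p^{8/7}.
$$

For $0<s\le s_0$, apply Lemma 2 with $u=s+5w$, $t=q(u)$, and $w/u$ in place of $\delta$. Its hypotheses hold for large $p$, because $w\ge1$ and

$$
\frac{u^2\log(2u)}{p-1}\le Cp^{9/7}\log p\le w^2 .
$$

Every product density satisfies $v(f)\le\Pi_pe^{H_\alpha(f)/p}$. Therefore

$$
q(s)^+\le q(u)^+\le\Pi_p\,e^{s/p+\delta/2}+C(1+s/p)^{d/2}\delta^{-1/2}R(p),\qquad s\le s_0 .
$$

For the remaining range, (6) gives

$$
\|q(\xi)1_{\{\xi>s_0\}}\|_p\le\|Z\|_{2p}\,e^{-s_0/(2p)}\le CR(p).
$$

Since $\|(1+\xi/p)^{d/2}\|_p\le C$, we obtain

$$
\|Z^+\|_p\le s_0^{1/p}e^{\delta/2}\,\Pi_p+C\delta^{-1/2}R(p).
$$

For large $p$ we have $s_0^{1/p}e^{\delta/2}\le e^{3\delta/5}\le1+\delta$, which proves (iii).

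*Proof of* (iv). If $D=0$ and (2) holds, let $Y=X$. In the bounded case of Theorem 1, let $Y=(X_1,\dots,X_n,X_1^2,\dots,X_n^2)$, and extend $N$ to $\mathbb R^{2n}$ by $N(x,x')=N(x)+|\sum a_{ii}x_i'|$. In either case $EN(G)\le CR$, and $v(f)$ depends only on $E(fY)$. By (7) and (8),

$$
|Z-v(f)|\le C\big(R+N(Y-E(fY))\big)\qquad\text{if }X\in\Omega,\ H_1(f)\le u. \tag{11}
$$

Let $\psi(\theta)=\log Ee^{\langle\theta,Y\rangle}$. Then $f_\theta=e^{\langle\theta,Y\rangle-\psi(\theta)}$ is a product density, and we write $P_\theta$ and $E_\theta$ for the corresponding probability and expectation. For every $\theta$ and every convex $\varphi$,

$$
E_\theta\varphi(Y-E_\theta Y)\le E\varphi(CG). \tag{12}
$$

Under (2) this follows from (3), since each centered tilted coordinate has Laplace transform at most $e^{t^2/2}$. In the bounded case, use $\varphi(x,x')\le\frac12\varphi(2x,0)+\frac12\varphi(0,2x')$, apply (3) to each half of $Y$, and finish with Jensen's inequality.

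Let $\Theta=\{\theta:\langle\theta,\cdot\rangle\le N\}$. We claim that

$$
E\sup_{\theta\in\lambda\Theta}f_\theta\le e^{C_2\lambda R},\qquad\lambda>0. \tag{13}
$$

By Sudakov's inequality, $\lambda\Theta$ is the union of at most $e^{C\lambda R}$ pieces, each lying within distance $(\lambda R)^{1/2}$ of a point $\theta_0$. Convexity of $\psi$ gives

$$
f_\theta\le f_{\theta_0}\exp\langle\theta-\theta_0,Y-E_{\theta_0}Y\rangle .
$$

By (12), the expected supremum over one piece is at most $E\exp\sup_\theta\langle\theta-\theta_0,CG\rangle$, where $\theta$ ranges over that piece. The exponent has mean at most $C\lambda R$ and Lipschitz constant at most $C(\lambda R)^{1/2}$. Gaussian concentration therefore bounds the expectation by $e^{C\lambda R}$, and (13) follows.

The set $\mathcal C=\{E(fY):H_1(f)\le u\}$ is bounded. It is also convex, as one sees by mixing two product densities factor by factor. Let $h$ be its support function.

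If $t>h(\theta)$, there is a $\lambda>0$ with $\lambda t-\psi(\lambda\theta)\ge u$. Indeed, any $\lambda>0$ with $H_1(f_{\lambda\theta})=u$ has this property. If there is no such $\lambda$, continuity shows that $E_{\lambda\theta}Y\in\mathcal C$ for all $\lambda\ge0$. Then $\psi(\lambda\theta)\le\lambda h(\theta)$, and a large $\lambda$ will do.

Put $b=C_2+1$, and suppose that the $N$-distance from $Y$ to $\mathcal C$ exceeds $bR$. By separation, some $\theta\in\Theta$ satisfies $\langle\theta,Y\rangle-bR>h(\theta)$. By the preceding paragraph, $f_{\lambda\theta}\ge e^{u+b\lambda R}$ for some $\lambda>0$. Classify $\lambda$ according to $j=\lceil\lambda R\rceil$ and apply (13). The probability of this event is at most

$$
\sum_{j\ge1}e^{C_2j-u-b(j-1)}\le Ce^{-u}.
$$

With (11), we get $P[Z>\Phi_1(u)+CR]\le e^{C_3-u}$ for a constant $C_3>0$.

To remove $C_3$, let $H_1(f)\le u+C_3$, and replace each factor $f_i$ by $(1-\eta)f_i+\eta$ with $\eta=C_3/(u+C_3)$. The entropy becomes at most $u$. The quantities $Q(m(f))$ and $E(fD(X))$ are multiplied by $(1-\eta)^d$ and $1-\eta$, respectively. Thus (7) gives $\Phi_1(u+C_3)\le\Phi_1(u)+CR$. Applying the last probability bound at $u+C_3$ proves the upper bound in (iv).

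For the lower bound it suffices to consider densities $f_\theta$. Indeed, by the same mixing with $\eta\to0$, we may restrict the supremum defining $\Phi_1(u)$ to strictly positive $f$. Then $E(fY)$ lies in the relative interior of the convex hull of the support of $Y$, so it equals $E_\theta Y$ for some $\theta$ [10, Chapter 3]. We have $v(f_\theta)=v(f)$, and the entropy inequality gives $H_1(f_\theta)\le H_1(f)$.

So let $H_1(f_\theta)\le u$ and $y=E_\theta Y$. The function

$$
J(\lambda)=H(P_\theta|P_{\lambda\theta})=(1-\lambda)\langle\theta,y\rangle-\psi(\theta)+\psi(\lambda\theta)
$$

is continuous, with $J(0)\le u$ and $J(1)=0$. If $J(0)\le2$, take $\lambda=0$. Otherwise take $\lambda\in(0,1)$ with $J(\lambda)=2$. In the latter case

$$
P_{\lambda\theta}[\langle\theta,Y-y\rangle>0]\le E_{\lambda\theta}\,e^{(1-\lambda)\langle\theta,Y-y\rangle}=e^{-2},
$$

and outside this event $f_{\lambda\theta}\le e^{J(0)-J(\lambda)}\le e^{u-2}$. In both cases, therefore, $f_{\lambda\theta}\le e^{u-1}$ with $P_{\lambda\theta}$-probability at least $1-e^{-2}$. The part of that event on which $X\notin\Omega$ has $P_{\lambda\theta}$-probability at most $e^{-4}$.

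Since $J(\lambda)\le2$, the entropy inequality and (12) give $|y-E_{\lambda\theta}Y|\le C$. Using (12) again, $E_{\lambda\theta}N(Y-y)\le CR$. It follows that the event

$$
\{f_{\lambda\theta}\le e^{u-1},\ X\in\Omega,\ N(Y-y)\le CR\}
$$

has $P_{\lambda\theta}$-probability at least $1/2$ for a suitable $C$. Its $P$-probability is then at least $e^{1-u}/2\ge e^{-u}$. On this event $Z\ge v(f_\theta)-CR$ by (11). This proves (iv).

*Proof of optimality.* For the law $\omega$ of a pair $(\zeta,\zeta')\in\{0,1\}^2$, let $\sigma(\omega)=E_\omega(\zeta+\zeta')$ and $\Delta(\omega)=\omega[\zeta\ne\zeta']$, and let $\mathcal H(\omega)$ be the Shannon entropy. The functional $\mathcal H+\Delta$ has a unique maximizer $\omega^*$, proportional to $\exp1_{\{\zeta\ne\zeta'\}}$. This is not a product law, and $\sigma(\omega^*)=1$. Call the maximum $\kappa$. By compactness, the maximum over product laws is $\kappa-4\beta$ for some $\beta>0$.

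Given a small $\delta$, put $\ell=\beta/\delta$ and $\rho=(1+e^\ell)^{-1}$. Let $\zeta_1,\dots,\zeta_{2n}$ be independent Bernoulli variables with mean $\rho$. The variables $X_i=\sqrt\ell\,(\zeta_i-\rho)$ satisfy (1) with $K=2$. Take $u=n\ell$ and $S=F-EF$, where

$$
F=\Big(\sum_{i=1}^{2n}X_i\Big)^2+\frac{2n}{\ell}\sum_{j=1}^n(X_{2j-1}-X_{2j})^2 .
$$

We have $\Lambda\le2n+4n^{3/2}/\ell$. Hence, for $n\ge4\ell^2$,

$$
\delta^{-1/2}R(u)\le20\beta^{-1/2}n^2. \tag{14}
$$

If $\omega$ is the empirical law of the $n$ pairs $(\zeta_{2j-1},\zeta_{2j})$, then $F/n^2=\ell(\sigma(\omega)-2\rho)^2+2\Delta(\omega)$. The relative entropy of any $\omega$ with respect to the law of one pair is

$$
\ell\sigma(\omega)-\mathcal H(\omega)+2\log(1+e^{-\ell}). \tag{15}
$$

Below, $o(1)$ denotes a quantity tending to zero as $\ell\to\infty$, uniformly for $n\ge4\ell^2$.

Let $f$ be a product density with $H_1(f)\le(1+\delta)u$. Use bars for averages over the $n$ pair laws induced by $f$, all of which are product laws. By (15), $\bar\sigma\le1+(\beta+\bar{\mathcal H})/\ell$. Therefore

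$$
\frac{E(fF)}{n^2}\le\ell(\bar\sigma-2\rho)^2+\frac{\ell}{2n}+2\bar\Delta\le\ell+2\beta+2(\bar{\mathcal H}+\bar\Delta)+o(1)\le\ell+2\kappa-6\beta+o(1).
$$

On the other hand, choose laws $\omega_\ell\to\omega^*$ with $\sigma(\omega_\ell)=1+(\mathcal H(\omega^*)-\beta)/\ell$. Their relative entropy (15) is $\ell-\beta+o(1)$, which is less than $\ell$ for large $\ell$. By Sanov's theorem, for each such $\ell$ and all sufficiently large $n$,

$$
F/n^2\ge\ell+2\kappa-2\beta-o(1)
$$

with probability greater than $e^{-n\ell}$. Comparing the last two displays, we find that

$$
P[S>\Phi_1((1+\delta)u)+3\beta n^2]>e^{-u}
$$

for small $\delta$ and large $n$. In view of (14) and the inequality $\Phi_\alpha\le\Phi_1$, the last assertion of Theorem 1 holds with $c=3\beta^{3/2}/20$. ∎

## REFERENCES

[1] Alweiss, R., Lovett, S., Wu, K. and Zhang, J. (2021). Improved bounds for the sunflower lemma. *Ann. of Math.* **194** 795–815.

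[2] Arcones, M. A. and Giné, E. (1993). On decoupling, series expansions, and tail behavior of chaos processes. *J. Theoret. Probab.* **6** 101–122.

[3] Augeri, F. (2019). A transportation approach to the mean-field approximation. arXiv:1903.08021.

[4] Bednorz, W., Martynek, R. and Meller, R. (2026). A Gaussian chain rule proof of the Banach space Hanson Wright bound. arXiv:2609.23147.

[5] Cesa-Bianchi, N. and Lugosi, G. (2001). Worst-case bounds for the logarithmic loss of predictors. *Machine Learning* **43** 247–264.

[6] Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. *Adv. Math.* **299** 396–450.

[7] Cook, N. and Dembo, A. (2020). Large deviations of subgraph counts for sparse Erdős–Rényi graphs. *Adv. Math.* **373** 107289.

[8] Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.* **28** 1548–1596.

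[9] Hanson, D. L. and Wright, F. T. (1971). A bound on tail probabilities for quadratic forms in independent random variables. *Ann. Math. Statist.* **42** 1079–1083.

[10] Brown, L. D. (1986). *Fundamentals of Statistical Exponential Families.* Institute of Mathematical Statistics, Hayward.

[11] Latała, R. (1999). Tail and moment estimates for some types of chaos. *Studia Math.* **135** 39–53.

[12] Ledoux, M. (1990). A note on large deviations for Wiener chaos. *Séminaire de Probabilités XXIV. Lecture Notes in Math.* **1426** 1–14.

[13] Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[14] Meller, R. (2026). Moment estimates for chaoses with regular moment growth. arXiv:2610.05829.

[15] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* **18** no. 82, 1–9.

[16] Skórski, M. (2027). A sharp Hanson–Wright inequality by diagonal tilting. arXiv:2612.51047.

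[17] Wright, F. T. (1973). A bound on tail probabilities for quadratic forms in independent random variables whose distributions are not necessarily symmetric. *Ann. Probability* **1** 1068–1070.
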